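# Separate Large Deviation Principles for the Noise and the Connections Need Not Give One for a Lattice Network of Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

MacLaurin obtained a process-level Large Deviation Principle (LDP) for a lattice network with sparse random connections by assuming a joint LDP for the noise and the connections. We show that this hypothesis cannot be replaced by independence and an LDP for each layer. For Lipschitz dynamics with connections of bounded range, we find two sharp boundaries.

First, let the noise be a stationary Gaussian field of Brownian motions on $\mathbb Z^d$ with bounded spectral density. Then the replacement is valid for all connections if and only if the density has a continuous version. Second, in dimension one it is valid for all noises with a Gaussian-type moment bound if the connections are stationary and $\phi$-mixing faster than exponentially, but no exponential rate suffices.

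The counterexamples are nearest-neighbour rate networks with small, fixed noise amplitude, in which even the mean activity has no LDP at volume speed. In particular, the process-level LDP is not preserved under independent products of stationary ergodic sequences.

## 1. Introduction

In this paper we ask when the large deviations of a lattice network can be deduced from those of its two random inputs, taken one at a time. The inputs are the noise $W$ and the connections $J$. In most models they are specified separately and are independent.

MacLaurin [13] proved that the empirical process of such a network satisfies an LDP. His main hypothesis, Assumption 4 of [13], is an LDP for the *double-layer* empirical process $\hat\mu^n(J,W)$. He remarks that it should generally hold for independent layers whose LDPs come from standard transformations of i.i.d. fields. The natural improvement would be to assume only independence and an LDP for each layer. These assumptions do give an LDP for the pair $(\hat\mu^n(J),\hat\mu^n(W))$. However, $\hat\mu^n(J,W)$ also records how the two layers are aligned.

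We show that the improvement is false, and determine how much of it survives. For Gaussian noise with bounded spectral density, it holds for all connections exactly when the density is continuous (Theorem 1). For stationary connections on $\mathbb Z$, it holds under superexponential $\phi$-mixing and can fail at every exponential rate (Theorem 2). The positive results concern Lipschitz dynamics of bounded range. In the negative results the network itself loses its LDP once the noise amplitude is small, so no other method of proof could remove the hypothesis.

The mechanism is resonance. If the connections form a wave of frequency $\theta$, then the mean activity picks up the noise at frequency $\theta$. The empirical process of the connections cannot distinguish two very close frequencies, but noise with a discontinuous spectrum can. We hide waves of both kinds in a single stationary field, so that different system sizes see them in different proportions.

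For a single Gaussian layer with continuous spectral density, the process-level LDP goes back to Donsker and Varadhan [11]; see also [16, 2]. Faugeras and MacLaurin [12] treat networks with correlated Gaussian noise and non-random connectivity. For a single mixing layer, superexponential rates give LDPs [4, 6].

The closest counterexamples are those of Bryc and Dembo [5] for a discontinuous spectral density, and the Markov chains of [3, 6]. From the latter we borrow the device of reading a fixed word during long excursions. In those examples one process fails to have an LDP, whereas in Theorem 2 both layers have one. We know of no earlier example of this kind for stationary processes. Recent LDPs on sparse random graphs [1, 14] use i.i.d. marks, for which this obstruction does not arise. Our positive results adapt the conditional LDPs of Comets [7] and Seppäläinen [15], and the mixture argument of [10].

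Section 2 gives the model and the results, and Section 3 describes the mixing example. Section 4 proves the two theorems, using lemmas established in Sections 5 and 6.

*Notation:*

Let $V_n=\{-n,\dots,n\}^d$, $m=2n+1$, $N=m^d$ and $\mathbf e=(1,0,\dots,0)$. The first coordinate of $j$ is $j(1)$. A *slab* is a subset of $V_n$ obtained by restricting $j(1)$ to an interval. For $x\in C([0,T],\mathbb R)$ we write $\|x\|_t=\sup_{s\le t}|x_s|$ and $\|x\|=\|x\|_T$. The constant $C$ may change from line to line.

Let $E$ be a Polish space with a complete metric $\rho\le1$. For paths we take $\rho(x,x')=\min(1,\|x-x'\|)$. For $x\in E^{V_n}$ with periodic extension $\tilde x$, set
$$\hat\mu^n(x)=\frac1N\sum_{j\in V_n}\delta_{S^j\tilde x},\qquad \rho_n(x,x')=\frac1N\sum_{j\in V_n}\rho(x^j,x'^j),$$
where $S^j$ is the shift. A field on $\mathbb Z^d$ is first restricted to $V_n$.

We metrize $E^{\mathbb Z^d}$ by a weighted average of the coordinate distances, with fixed positive weights. The corresponding Kantorovich metric on probability measures is $d_{\mathcal P}$, with open balls $\mathcal B(\mu,r)$. It metrizes weak convergence, and $d_{\mathcal P}(\hat\mu^n(x),\hat\mu^n(x'))\le\rho_n(x,x')$.

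Random arrays $X^n$ *have the LDP* if the laws of $\hat\mu^n(X^n)$ satisfy an LDP at speed $N$ with a good rate function. For a bounded, real, even function $g$ on $(\mathbb R/2\pi\mathbb Z)^d$, we write $F_g$ for the convolution operator on $\ell^2(\mathbb Z^d)$ with symbol $g$.

## 2. The Model and Preliminary Definitions

### 2.1 Model and Main Results

Fix a range $\mathfrak r\ge1$ and an amplitude $\varepsilon>0$. With $J^{n,j,k}\in\{0,1\}$ and site indices taken modulo $V_n$, the network is
$$U^j_t=\int_0^t\Big(b(U^j_s)+\sum_{k\in V_{\mathfrak r}}J^{n,j,k}\Lambda^k_s(U^j,U^{j+k})\Big)ds+\varepsilon W^{n,j}_t,\qquad j\in V_n .\tag{1}$$
A *rate network* is the special case
$$U^j_t=\int_0^t\Big(b(U^j_s)+J^j\,h(U^{j+\mathbf e}_s)\Big)ds+\varepsilon W^j_t,\tag{2}$$
where $J^j\in\{0,1\}$, the functions $b,h$ are Lipschitz and $C^2$, $b(0)=h(0)=0$, and $h'(0)\neq0$. The standard example is $b(u)=-u$, $h=\tanh$. The *mean activity* is
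$$\mathcal M_n=\frac1N\sum_{j\in V_n}\tanh U^j_{t_0},$$
where $t_0\in(0,T]$ is a small time depending only on $b,h,T$, fixed in (8) below.

A *Gaussian noise with spectral density $f$* is a centred Gaussian field $(W^j)_{j\in\mathbb Z^d}$ of continuous paths with
$$\mathbb E\,W^j_sW^k_t=\frac{\min(s,t)}{(2\pi)^d}\int e^{i\theta\cdot(j-k)}f(\theta)\,d\theta ,$$
where $f\ge0$ is even. The assumptions referred to below are in Section 2.2.

**Theorem 1.** *Let $d\ge1$ and let $W$ be a Gaussian noise with bounded spectral density $f$.*

*(i) If $f$ agrees almost everywhere with a continuous function, then under Assumptions 1 and 2 both $(J^n,W)$ and $U$ have the LDP.*

*(ii) Otherwise, for every rate network there is a stationary ergodic field $J\in\{0,1\}^{\mathbb Z^d}$ satisfying Assumption 2 such that, for all sufficiently small $\varepsilon>0$, $\mathcal M_n$ satisfies no LDP at speed $N$. Hence neither $U$ nor $(J,W)$ has the LDP.*

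For a stationary sequence $J$, let $\phi_J(r)$ be the supremum of $|\mathbb P(A'\mid A)-\mathbb P(A')|$ over $A\in\sigma(J^j:j\le0)$ of positive probability and $A'\in\sigma(J^j:j\ge r)$.

**Theorem 2.** *Let $d=1$.*

*(i) Let the connections be a stationary sequence $J$ with $r^{-1}\log\phi_J(r)\to-\infty$. Let the noise $W^n$ be independent of $J$ and have the LDP. Then $(J,W^n)$ has the LDP, and under Assumptions 1 and 3 so does $U$.*

*(ii) Let $W$ be the Gaussian noise with $f=\mathbf 1_{[-a,a]}$, where $a/\pi\in(0,1)$ is irrational. For every rate network and every $K>0$ there is a stationary sequence $J\in\{0,1\}^{\mathbb Z}$, independent of $W$, such that:*

- *$\phi_J(r)=O(e^{-Kr})$;*
- *$J$ has the LDP and $W$ has the LDP;*
- *for all sufficiently small $\varepsilon>0$, $\mathcal M_n$ satisfies no LDP at speed $N$, so that neither $U$ nor $(J,W)$ has the LDP.*

**Corollary 3.** *There are two independent stationary ergodic sequences, with Polish state spaces, which each have the LDP while the pair does not. Theorem 1 of [13] becomes false if its Assumption 4 is replaced by independence and an LDP for each layer.*

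Our fields are stationary on $\mathbb Z^d$ rather than on the torus. Torus invariance is not needed in [13], as is noted there. A common uniform rotation of both layers would restore it without changing any empirical process, the layers then being independent given the rotation.

### 2.2 Assumptions

**Assumption 1.** The function $b$ is Lipschitz. Each $\Lambda^k_s(X,Y)$ is jointly continuous in $(s,X,Y)$, and
$$|\Lambda^k_s(X,Y)-\Lambda^k_s(X',Y')|\le C\big(\|X-X'\|_s+\|Y-Y'\|_s\big).$$

**Assumption 2.** The connections $J^n$, viewed as $\{0,1\}^{V_{\mathfrak r}}$-valued arrays, are independent of the noise and have the LDP.

**Assumption 3.** For some $c,C>0$ and all $n$, $\ \mathbb E\exp\big(c\sum_{j\in V_n}\|W^{n,j}\|^2\big)\le e^{CN}$.

Assumption 3 is the moment bound used in [13]. By Lemma 7 it holds for Gaussian noise with bounded $f$. Conversely, it forces the covariance matrices, and hence the Fejér means of $f$, to be uniformly bounded. So the boundedness of $f$ in Theorem 1 excludes nothing that [13] allows.

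### 2.3 Standard Tools

Besides the contraction principle and Varadhan's lemma, we use three facts about complete separable metric spaces.

**(T1)** [9, Theorem 4.2.16 and Exercise 4.2.29], [2]. Suppose that $(Y_{n,i})_n$ satisfies an LDP with good rate function $I_i$ for each $i$, and that for every $r>0$
$$\lim_i\limsup_nN^{-1}\log\mathbb P(\operatorname{dist}(Y_n,Y_{n,i})>r)=-\infty.$$
Then $Y_n$ satisfies an LDP with the good rate function $I(\mu)=\sup_{r>0}\liminf_i\inf_{\mathcal B(\mu,r)}I_i$. Applying this to subsequences in $i$ shows that $\liminf$ may be replaced by $\limsup$.

**(T2)** [8, Theorem 3.5]. Suppose that the empirical measures of deterministic points $x^{(k)}_1,\dots,x^{(k)}_k$ converge as $k\to\infty$, and that the $\xi_l$ are i.i.d. Then $k^{-1}\sum_l\delta_{(x^{(k)}_l,\xi_l)}$ satisfies an LDP at speed $k$ with a convex good rate function.

**(T3)** [9, Theorem 4.1.11, Lemma 1.2.18 and Exercise 4.1.10]. A sequence satisfying an LDP with a good rate function is exponentially tight. Conversely, an exponentially tight sequence $Y_n$ satisfies such an LDP if, for every $\mu$, the upper and lower limits in $n$ of $N^{-1}\log\mathbb P(Y_n\in\mathcal B(\mu,r))$ have the same limit as $r\to0$.

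## 3. An Example: Exponentially Mixing Connections with Hidden Waves

Let $\chi$ be the $2\pi$-periodic indicator of $[0,\pi)$. A *wave* of frequency $\theta$ and phase $\varphi$ is the configuration $j\mapsto\chi(\theta\cdot j+\varphi)$. Its law for uniform $\varphi$ is denoted by $\nu_\theta$, and depends continuously on $\theta$.

In the rest of this section $d=1$. The connections of Theorem 2(ii) depend on parameters that are fixed in Section 4. These are frequencies $\theta_p\to a$, integers $r_*\ge1$ and $M\ge2$, and integers $0=r_0<r_1<\cdots$ such that
$$r_1\ge3,\qquad r_p\text{ is odd and }r_{p+1}=2r_p\ \ (p\text{ odd}),\qquad r_{p+1}\ge r_p^3\ \ (p\text{ even}).\tag{3}$$
Define a word by $\psi(k)=\chi(k\theta_p)$ for $r_p\le k<r_{p+1}$, and $\psi(k)=0$ for $k<0$.

Let $(u^j)_{j\in\mathbb Z}$ be i.i.d. and uniform on $\{1,\dots,M\}$. Call $j$ a *marker* if $u^j>u^i$ whenever $0<|i-j|\le r_*$. Distinct markers are more than $r_*$ apart. The *age* $\alpha^j$ is the distance from $j$ to the last marker at or before $j$. Set
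$$J^j=\psi(\alpha^j).\tag{4}$$

**Lemma 4.** *The stationary sequence (4) has the LDP. Given $r_*$ and $K$, one can choose $M$ so that $\mathbb P(\alpha^0\ge r)$ and $\phi_J(r)$ are both $O(e^{-Kr})$.*

**Proof:** We first note that
$$\lim_{l\to\infty}\limsup_{k\to\infty}d_{\mathcal P}\Big(\frac1l\sum_{i=0}^{l-1}\delta_{S^{k+i}\psi},\ \nu_a\Big)=0.\tag{5}$$
Indeed, for fixed $l$ and large $k$, the block $[k,k+l)$ contains at most one change of frequency. On either side of it, the phases are within $o(1)$ of an orbit of the irrational rotation by $a$. Weyl's equidistribution theorem is uniform in the starting point. It gives (5) once indicators of arcs are bounded above and below by continuous functions.

Put $J_L^j=\psi(\min(\alpha^j,L))$. Both $J^0_L$ and the event $\{\alpha^0\le L\}$ depend on finitely many coordinates of $u$. Hence
$$\Phi_L(\mu)=\mu(\alpha^0\le L,\ J_L\in\cdot\,)+\mu(\alpha^0>L)\,\nu_a$$
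is a continuous function of the law $\mu$ of $u$.

The set $\{j:\alpha^j>L\}$ meets $V_n$ in at most $2+N/L$ intervals. Outside these intervals $J=J_L$. On each of them $J$ reads consecutive letters of $\psi$ beyond position $L$. Cut these intervals into blocks of length $l$ and apply (5), letting $n$, then $L$, then $l$ tend to infinity. This gives
$$\lim_L\limsup_n\ \operatorname{ess\,sup}\ d_{\mathcal P}\big(\hat\mu^n(J),\Phi_L(\hat\mu^n(u))\big)=0 .$$
The i.i.d. sequence $u$ has the LDP, so $J$ has it by (T1).

For the second claim, let $L_0=2kr_*+1$. Suppose that $u$ has no ties on $[-kr_*,kr_*]$ and that no $j$ with $|j|\le(k-1)r_*$ is a marker. Then there is a path from $0$, with $k$ steps of length at most $r_*$, along which $u$ increases. So the probability that no such $j$ is a marker is at most
$$(2r_*)^k/k!+L_0^2/M.$$
This is below $e^{-KL_0}$ if first $k$ and then $M$ are large. Disjoint intervals of length $L_0$ give independent trials. Thus an interval of length $r$ contains no marker with probability $O(e^{-Kr})$.

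Finally, $(J^j)_{j\le0}$ is a function of $(u^j)_{j\le r_*}$. Let $G$ be the event that $(2r_*,r]$ contains a marker. For $A'\in\sigma(J^j:j\ge r)$, both $G$ and $A'\cap G$ depend only on $(u^j)_{j>r_*}$. Hence $\phi_J(r)\le\mathbb P(G^c)$. $\square$

## 4. Proofs of Theorems 1 and 2

Part (i) of each theorem follows from Lemmas 5, 6 and 8. In part (ii), the claims about $U$ and $(J,W)$ follow from the claim about $\mathcal M_n$, by Lemma 8 and contraction.

We first define the quantity that will oscillate. Put $\beta=b'(0)$, $\gamma=h'(0)\ne0$, $F=F_f$ and $\mathcal H=L^2([0,t_0];\mathbb C)$. For scalar or $\mathcal H$-valued square-summable arrays on $\mathbb Z^d$, let $\langle x,x'\rangle$ be the usual inner product *divided by $N$*, with norm $|x|_n$. The *response* $y$ vanishes outside $V_n$, and for $j\in V_n$ it is
$$y^j(s)=e^{\beta s}\sum_{l\ge0}\frac{(\gamma s)^l}{l!}\prod_{i=1}^lJ^{(j-i\mathbf e)\bmod V_n},\qquad 0\le s\le t_0.\tag{6}$$
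Set
$$\mathcal V_n=\langle y,Fy\rangle,\qquad\Gamma_n(\lambda)=\frac1N\log\mathbb E\exp\big(\tfrac12\lambda^2N\mathcal V_n\big).\tag{7}$$
By Lemma 9, it suffices to find $J$ with the stated properties and one $\lambda>0$ for which $\Gamma_n(\lambda)$ does not converge.

By (6), the $y^j$ and $\mathcal V_n$ are uniformly bounded. Changing $J$ at one site changes $y$ by at most $C$ in $\ell^1(\mathbb Z^d;\mathcal H)$. Therefore changing $J$ on a fraction $\eta^2$ of $V_n$ changes $\mathcal V_n$ by $O(\eta)$. Throughout this section, the constants in $O(\eta)$ depend only on $f,\beta,\gamma,t_0$.

The response to a wave is described by the function
$$Y_\theta(\varphi)(s)=e^{\beta s}\sum_{l\ge0}\frac{(\gamma s)^l}{l!}\prod_{i=1}^l\chi\big(\varphi-i\,\theta(1)\big).$$
Let $c_k(\theta)\in\mathcal H$ be its Fourier coefficients in $\varphi$, and let $w_k(\theta)=\|c_k(\theta)\|_{\mathcal H}^2$. The map $\theta\mapsto Y_\theta$ is continuous into $L^2(d\varphi;\mathcal H)$. So $c_0$ is continuous, and $(w_k)_k$ is continuous into $\ell^1$.

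Uniformly in $\theta$ and $\varphi$, we have $Y_\theta(\varphi)(s)=e^{\beta s}+\gamma s\,\chi(\varphi-\theta(1))+O(s^2)$. The function $\chi$ has variance $1/4$, and its Fourier coefficients at $\pm1$ have modulus $1/\pi$. Hence
$$w_1+w_{-1}=\frac{\gamma^2t_0^3}{3}\cdot\frac2{\pi^2}+O(t_0^4),\qquad\sum_{|k|\ge2}w_k=\frac{\gamma^2t_0^3}{3}\Big(\frac14-\frac2{\pi^2}\Big)+O(t_0^4).$$
Since $\pi^2<16$, we can fix $t_0$ so that
$$w_1(\theta)+w_{-1}(\theta)>\sum_{|k|\ge2}w_k(\theta)\qquad\text{for all }\theta.\tag{8}$$

**Proof of Theorem 1(ii):** Let $\sigma_n=\langle\mathbf 1_{V_n},F\mathbf 1_{V_n}\rangle$. If $\sigma_n$ does not converge, take $J\equiv0$, for which $\mathcal V_n=\sigma_n\int_0^{t_0}e^{2\beta s}ds$ (compare [5]). From now on assume that $\sigma_n\to\sigma$.

*Step 1: the frequencies.* Let $\overline f$ and $\underline f$ be the essential upper and lower limits of $f$. The function $\overline f-\underline f$ is upper semicontinuous. It is not identically zero, since otherwise $\overline f$ would be a continuous version of $f$. Let it attain its maximum $\omega>0$ at $\theta_*$.

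Call $\theta$ *generic* if $\theta(1)/\pi$ is irrational and $k\theta$ is a Lebesgue point of $f$ for every $k\ne0$. Almost every $\theta$ is generic. For generic $\theta$ put
$$q(\theta)=\sum_{k\neq0}w_k(\theta)f(k\theta).$$

Choose generic $\theta_p\to\theta_*$ with $\pi,\theta_0(1),\theta_1(1),\dots$ rationally independent. We require that $f(\theta_p)$ tend to $\overline f(\theta_*)$ along odd $p$ and to $\underline f(\theta_*)$ along even $p$. After passing to subsequences, $q(\theta_p)$ tends to a limit $q_+$ along odd $p$ and to a limit $q_-$ along even $p$.

At Lebesgue points $\underline f\le f\le\overline f$. Since $f$ is even and $\omega$ is the largest oscillation, (8) gives
$$q_+-q_-\ge\omega\Big(w_1(\theta_*)+w_{-1}(\theta_*)-\sum_{|k|\ge2}w_k(\theta_*)\Big)>0 .$$

Fix a small $\eta>0$. After discarding an even number of initial terms, every $q(\theta_p)$ is within $\eta$ of the corresponding limit $q_\pm$, and every $c_0(\theta_p)$ is within $\eta$ of $c_0(\theta_*)$.

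*Step 2: the field.* Take $s_1$ large and set $s_{l+1}=\lceil\exp\sqrt{s_l}\,\rceil$, so that $\sum_l2s_l^{-1/2}\le\eta^2\le1/2$. Choose primes $P_l\in(s_l^2,2s_l^2)$. Let $z_l\in\mathbb Z/P_l\mathbb Z$ and the phases $\varphi_p$ be independent and uniform. Put
$$A_l=\{j\in\mathbb Z^d:\ (j(1)+z_l)\bmod P_l\in[0,s_l)\},\qquad X_p^j=\chi(\theta_p\cdot j+\varphi_p).$$

Let $p(\cdot)$ be a nondecreasing map of the nonnegative integers onto themselves which takes each value at least twice. Its rate of growth is fixed in Step 3. Set $J_0=X_0$, and let $J_l$ equal $X_{p(l)}$ on $A_l$ and $J_{l-1}$ elsewhere. By Borel–Cantelli, $J=\lim_lJ_l$ exists. It is stationary. It is ergodic because the shift by $\mathbf e$ acts on the variables $(z_l),(\varphi_p)$ as an ergodic group rotation.

For large $n$, define $i=i(n)$ by $s_{i-1}^{3/2}\le m<s_i^{3/2}$. We record three facts.

(a) For $l<i$, the set $A_l$ occupies at most a fraction $s_l/P_l+s_l/m\le2s_l^{-1/2}$ of $V_n$.

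(b) For $l\ge i$, the set $A_l$ meets $V_n$ with probability at most $(s_l+m)/P_l\le2s_l^{-1/2}$. Let $G_n$ be the event that no $A_l$ with $l\ge i+2$ meets $V_n$. Since $\log s_{i+2}\ge\exp(m^{1/3}/2)$, we have $N^{-1}\log\mathbb P(G_n^c)\to-\infty$. As $m<P_i$, each of $A_i$ and $A_{i+1}$ cuts $V_n$ at most twice. So on $G_n$ the cube splits into at most five slabs, on each of which $J$ equals $J_{i-1}$, $X_{p(i)}$ or $X_{p(i+1)}$.

(c) Let $v\in[0,1]$, and let $\Delta$ be the leftmost slab of width $\lfloor vm\rfloor$. With probability $e^{-o(N)}$, $J$ equals one of $X_{p(i)},X_{p(i+1)}$ on $\Delta$ and equals $J_{i-1}$ on $V_n\setminus\Delta$.

To prove (c), let $l=i$ if $m\le s_i$ and $l=i+1$ otherwise. Then $s_{l-1}\le m\le s_l$. Thus some value of $z_l$ gives $A_l\cap V_n=\Delta$, and it has probability $1/P_l=e^{-O(\sqrt m)}$. Independently, all the other sets $A_{l'}$ with $l'\ge i$ miss $V_n$ with probability at least $1/2$.

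*Step 3: $J$ has the LDP.* Define
$$D_n(x,\nu)=\max_{\text{slabs }\Delta}\frac{|\Delta|}N\,d_{\mathcal P}\Big(\frac1{|\Delta|}\sum_{j\in\Delta}\delta_{S^jx},\ \nu\Big).$$
Fix $p$ and $l$. Along lines parallel to $\mathbf e$, the fields $X_p$ and $J_l$ are codings of uniquely ergodic rotations, and their cylinder events correspond to sets with null boundary. Hence $D_n(X_p,\nu_{\theta_p})$ and $D_n(J_l,\operatorname{Law}J_l)$ tend to zero, uniformly in all phases and offsets. Letting $l\to\infty$ and using (a), we obtain $D_n(J_{i(n)-1},\operatorname{Law}J)\to0$ uniformly.

Now let $p(\cdot)$ grow so slowly that $D_n(X_p,\nu_{\theta_p})$ and the error term of Lemma 11 tend to zero uniformly over the frequencies $\theta_p$ with $p\le p(i(n)+1)$. This is a diagonal choice, since neither these errors nor $i(n)$ depend on $p(\cdot)$.

Let $\Sigma$ be the segment joining $\operatorname{Law}J$ to $\nu_{\theta_*}$. By (b), $\hat\mu^n(J)$ is uniformly within $o(1)$ of $\Sigma$ on $G_n$. By (c), every neighbourhood of every point of $\Sigma$ has probability $e^{-o(N)}$. So $J$ has the LDP, with rate function $0$ on $\Sigma$ and $\infty$ elsewhere.

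*Step 4: oscillation.* Consider $n$ such that $p(i)=p(i+1)=p$. By (a), replacing $J_{i-1}$ with $X_0$ changes $\mathcal V_n$ by $O(\eta)$. On $G_n$, Lemma 11 then applies, and its first term is $w_0(\theta_*)\sigma+O(\eta)$ for large $n$.

If $p$ is even, all the frequencies present have even index, so
$$\mathcal V_n\le w_0(\theta_*)\sigma+q_-+O(\eta)\quad\text{on }G_n.$$
The complement of $G_n$ is negligible in (7), because $\mathcal V_n$ is bounded.

If $p$ is odd, then (c) with $v=1$ gives
$$\mathcal V_n\ge w_0(\theta_*)\sigma+q_+-O(\eta)\quad\text{with probability }e^{-o(N)}.$$

Both cases occur for infinitely many $n$. For small $\eta$, $\Gamma_n(1)$ therefore does not converge. $\square$

**Proof of Theorem 2(ii):** The noise has the LDP by Lemma 13. Put
$$\bar q(\theta)=\sum_{k\in\mathbb Z}w_k(\theta)f(k\theta).$$
Since $a/\pi$ is irrational, $f$ is continuous at $ka$ for $k\ne\pm1$. So $\bar q$ has a left limit $q_+$ and a right limit $q_-$ at $a$, and $q_+-q_-=w_1(a)+w_{-1}(a)>0$ by (8).

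Fix a small $\eta>0$. Choose $\theta_p\to a$, from the left for odd $p$ and from the right for even $p$, with $\bar q(\theta_p)$ within $\eta$ of the corresponding limit. We also require that $\theta_p/\pi$ be irrational and that no multiple of $\theta_p$ be $\pm a$ modulo $2\pi$.

Let $C_p$ be the constant of Lemma 12 for $\theta=\theta_p$ and $\zeta=2^{-p}\eta$. Choose $r_*\ge C_0^2/\eta^2$, and choose integers as in (3) with $r_p\ge4^pC_p^2/\eta^2$ for $p\ge1$. Take $M$ from Lemma 4. Then $J$ has the LDP and the required mixing rate.

Let $E_l=\{j\in V_n:r_l\le\alpha^j<r_{l+1}\}$. This set is a disjoint union of intervals on each of which $J$ is a wave of frequency $\theta_l$. There are at most $2+N/r_l$ such intervals, where $r_*$ replaces $r_0$.

*Sizes with high variance.* Let $p$ be odd and $N=r_p$. Suppose that $u$ equals $2$ at $-n-r_p$ and equals $1$ on the rest of $[-n-r_p-r_*,\,n+r_*]$. This event has probability $M^{-2N-2r_*}$, and on it $E_p=V_n$. Lemma 12 gives $\mathcal V_n\ge q_+-O(\eta)$. Thus
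$$\limsup_n\Gamma_n(\lambda)\ge\tfrac12\lambda^2\big(q_+-O(\eta)\big)-2\log M.\tag{9}$$

*Sizes with low variance.* Let $p$ be even and large, and let $N=r_p^2+1$. The probability that some age in $V_n$ is at least $r_{p+1}$ is at most $CNe^{-Kr_p^3}$, which is negligible at speed $N$. Otherwise $E_0,\dots,E_p$ partition $V_n$. The error in Lemma 12 for $E_l$ is at most $3\cdot2^{-l}\eta$, so
$$\mathcal V_n=\sum_{l\le p}\langle y,F(\mathbf 1_{E_l}y)\rangle=\sum_{l\le p}\frac{|E_l|}N\,\bar q(\theta_l)+O(\eta).$$

Call an age *resonant* if it lies in $[r_l,2r_l)$ for an odd $l$. For odd $l$ and $r_l\le k\le2r_l$, the number of resonant ages in $[0,k)$ is at most $k/2+r_{l-1}\le2k/3$, by (3). The bound $2k/3$ therefore holds for every $k$.

It follows that at most two thirds of the sites of $V_n$ from its first marker onwards have resonant age. Among the earlier sites, or among all sites if there is no marker, at most $r_p=o(N)$ have resonant age. Hence
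$$\liminf_n\Gamma_n(\lambda)\le\tfrac12\lambda^2\big(\tfrac23q_++\tfrac13q_-+O(\eta)\big).\tag{10}$$

If $\eta$ was chosen small enough, then the right side of (9) exceeds that of (10) for large $\lambda$. $\square$

**Proof of Corollary 3:** Both sequences in Theorem 2(ii) are ergodic, since $J$ is mixing and $W$ is Gaussian with correlations tending to zero. Take $b(u)=-u$ and $h=\tanh$. Assumptions 1 and 2 of [13] are then immediate. Its Assumption 3 holds because the range is bounded, and its Assumption 5 follows from Lemma 7. $\square$

## 5. Existence of the Double-Layer LDP

An *$L$-tiling* is any of the $L^d$ translates of the partition of $\mathbb Z^d$ into the cubes $Lk+[0,L)^d$.

Call a stationary field $\xi$ *decoupled* if, for every $\eta>0$, there are arbitrarily large $L$ with the following property. For each $L$-tiling and all large $n$, $\xi$ can be coupled with a field $\xi'$ such that
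$$\mathbb P\big(\rho_n(\xi,\xi')>\eta\big)\le e^{-N/\eta},\tag{11}$$
where the restrictions of $\xi'$ to the tiles are independent, and each has the law of $\xi$ on a tile.

**Lemma 5.** *Let $\xi$ be decoupled. If the Polish-valued arrays $X^n$ are independent of $\xi$ and have the LDP, then $(X^n,\xi)$ has the LDP. In particular $\xi$ has the LDP.*

**Proof:** First let $x_n$ be deterministic arrays, defined for infinitely many $n$, with $\hat\mu^n(x_n)\to\nu$.

*Claim:* along these $n$, $\hat\mu^n(x_n,\xi)$ satisfies an LDP with a good rate function $I_\nu$ that depends only on $\nu$.

It suffices to show that every subsequence has a further subsequence with this property. Choose $\eta_i\to0$ and corresponding $L_i\to\infty$, and fix one $L_i$-tiling for each $i$. Let $\pi_{n,i}$ be the empirical measure of the contents of $(x_n,\xi')$ on the tiles inside $V_n$.

For large $n$, the first marginal of $\pi_{n,i}$ is at most $2L_i^d$ times a marginal of $\hat\mu^n(x_n)$, so it is tight in $n$. Pass to a subsequence along which it converges for every $i$. By (T2), $\pi_{n,i}$ satisfies an LDP with a convex good rate function.

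Let $\Phi_i$ be the continuous affine map on laws that extends a tile periodically and averages over its shifts. Only sites near the boundary of a tile or of $V_n$ distinguish $\Phi_i(\pi_{n,i})$ from $\hat\mu^n(x_n,\xi')$. So their distance tends to zero uniformly, as $n$ and then $i$ tend to infinity. By (11) and (T1), $\hat\mu^n(x_n,\xi)$ satisfies an LDP with a good rate function $I$. The approximating rate functions and the metric $d_{\mathcal P}$ are convex. The $\limsup$ form of (T1) therefore shows that $I$ is convex.

To identify $I$, let $g$ be a bounded Lipschitz function of finitely many sites, and put
$$Q_n=\frac1N\log\mathbb E\exp\Big(N\int g\,d\hat\mu^n(x_n,\xi)\Big).$$
For a configuration $x$ on a tile, let $g_L(x)=\log\mathbb E\exp\sum_jg(S^j(x,\xi))$, where the sum keeps the terms that depend only on that tile. This function is bounded and continuous. If $1/\eta>2\sup|g|$, then (11) and independence give, for each $L$-tiling,
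$$Q_n=\frac1N\sum_{\text{tiles }\Delta\subset V_n}g_L(x_n|_\Delta)+O(\eta+1/L)+o(1).$$
Averaging over the tilings yields
$$Q_n=L^{-d}\int g_L\,d\nu+O(\eta+1/L)+o(1).$$
So $Q_n$ has a limit $Q_\nu(g)$ which depends only on $\nu$ and $g$.

The functions $g$ form a vector space that separates signed measures, and $I$ is convex with compact level sets. Varadhan's lemma and convex duality give $I(\mu)=\sup_g\{\int g\,d\mu-Q_\nu(g)\}$. This proves the claim. Constant arrays $x_n$ show that $\xi$ has the LDP.

Now let $X^n$ have rate function $I_X$. Both marginals of $\hat\mu^n(X^n,\xi)$ are exponentially tight, and hence so is $\hat\mu^n(X^n,\xi)$. Fix $\mu$ with first marginal $\nu$. If $I_X(\nu)=\infty$, both limits in (T3) are $-\infty$. Otherwise $\nu$ is a limit of empirical processes, so $I_\nu$ is defined, and the following bounds hold.

- If $c<I_\nu(\mu)$, there is $r>0$ such that $\mathbb P(\hat\mu^n(x,\xi)\in\mathcal B(\mu,r))\le e^{-cN}$ for all large $n$ and all $x$.
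- If $c>I_\nu(\mu)$ and $r>0$, there is $r'>0$ such that this probability is at least $e^{-cN}$ for all large $n$ and all $x$ with $\hat\mu^n(x)\in\mathcal B(\nu,r')$.

Indeed, a failure of either bound would produce arrays $x_n$ with $\hat\mu^n(x_n)\to\nu$ that contradict the claim. Integrating over $X^n$, we find that both limits in (T3) equal $-I_X(\nu)-I_\nu(\mu)$. $\square$

**Lemma 6.** *A Gaussian noise with continuous spectral density is decoupled. So is a finite-valued stationary sequence $J$ with $r^{-1}\log\phi_J(r)\to-\infty$.*

**Proof:** Write $W=F_gB$, where $g=\sqrt f$ and $B$ is a field of independent Brownian motions. For each tile $\Delta$, let $B_\Delta$ agree with $B$ on $\Delta$ and consist of fresh independent Brownian motions elsewhere. Put $W'=F_gB_\Delta$ on $\Delta$. This field has the required law.

Let $g_0$ be a real even trigonometric polynomial with $\sup|g-g_0|\le\zeta$. At sites farther than $\deg g_0$ from the boundary of their tile $\Delta$,
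$$W-W'=F_{g-g_0}B-F_{g-g_0}B_\Delta .$$
Viewed as an array on $V_n$, the right side is a Brownian motion with covariance matrix at most $4\zeta^2\,\mathrm{Id}$. Lemma 7 gives (11) if first $\zeta$ is small and then $L$ is large.

For $J$, delete the first $r=\lceil\eta L/3\rceil$ sites of each tile meeting $V_n$, and call the remainder its core. Generate the cores from left to right. Given the earlier cores, the law of the next one is within $\phi_J(r)$ of its unconditional law in total variation. Couple these two laws maximally, using fresh randomness at each step. This produces independent copies of the cores, and each coupling fails with conditional probability at most $\phi_J(r)$. Fill in the deleted sites of both fields with their conditional laws.

The probability of at least $\eta N/(3L)$ failures is at most
$$2^{N/L+2}\,\phi_J(r)^{\eta N/(3L)}.$$
This is below $e^{-N/\eta}$ for large $L$ and $n$. With fewer failures, the two fields differ on at most $\eta N$ sites. $\square$

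## 6. Auxiliary Lemmas

Let $\|\cdot\|_*$ be the sum of the supremum norm and the $\frac14$-Hölder seminorm on $[0,T]$.

**Lemma 7.** *There is $c>0$, depending only on $T$, with the following property. If $(Z^j)_{j\in V_n}$ is a Brownian motion with covariance matrix at most $\sigma^2\,\mathrm{Id}$, then for all $\eta>0$*
$$\mathbb E\exp\Big(\frac c{\sigma^2}\sum_j\|Z^j\|_*^2\Big)\le2^N,\qquad\mathbb P\Big(\frac1N\sum_j\|Z^j\|>\eta\Big)\le2^Ne^{-c\eta^2N/\sigma^2}.$$
*In particular, a Gaussian noise with bounded spectral density satisfies Assumption 3, and its empirical process is exponentially tight.*

**Proof:** Adding to $Z$ an independent Brownian motion with the complementary covariance gives $\sigma B$, where the $B^j$ are independent standard Brownian motions. The functional in the first bound is convex. By Jensen's inequality its expectation is at most $(\mathbb E\exp(c\|B^0\|_*^2))^N$, which is at most $2^N$ for small $c$ by Fernique's theorem.

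The second bound follows from the Cauchy–Schwarz and Chebyshev inequalities. Exponential tightness follows because the stationary laws with $\int\|x^0\|_*^2\,d\mu\le C$ form a compact set. $\square$

The next lemma is a bounded-range form of the theorem of [13]. We include its short proof.

**Lemma 8.** *Under Assumptions 1 and 3, if $(J^n,W^n)$ has the LDP then so does $U$.*

**Proof:** Let $U_{(l)}$ be the $l$-th Picard iterate of (1), started from zero. Its periodic extension is the image of $(\tilde J^n,\tilde W^n)$ under a continuous map which commutes with shifts and does not depend on $n$. So $U_{(l)}$ has the LDP by contraction. The Picard estimate, summed over sites, is
$$\sum_j\|U^j-U_{(l)}^j\|\le\frac{C^{l+1}}{l!}\sum_j\big(1+\|W^{n,j}\|\big).$$
Assumption 3 and (T1) complete the proof. $\square$

**Lemma 9.** *Consider a rate network driven by a Gaussian noise with bounded spectral density, independent of $J$. If $\Gamma_n(\lambda)$ fails to converge for some $\lambda>0$, then for all sufficiently small $\varepsilon$, $\mathcal M_n$ satisfies no LDP at speed $N$.*

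**Proof:** Let $Z$ solve $dZ=AZ\,dt+dW$ on the torus with $Z_0=0$, where $(Ax)^j=\beta x^j+\gamma J^jx^{j+\mathbf e}$. Formula (6) says that $y(s)=e^{sA^*}\mathbf 1$. Hence
$$\sum_jZ^j_{t_0}=\sum_j\int_0^{t_0}y^j(t_0-s)\,dW^j_s .$$
Given $J$, this is a centred Gaussian variable with variance $N\mathcal V_n$. So $\Gamma_n(\lambda)=N^{-1}\log\mathbb E\exp(\lambda\sum_jZ^j_{t_0})$.

Each of $b$, $h$ and $\tanh$ differs from its linearization at $0$ by at most $Cx^2$, for all real $x$. Gronwall's inequality in $\ell^2$ gives $\sup_s\sum_j(Z^j_s)^2\le C\sum_j\|W^j\|^2$. Applying it in $\ell^1$ to $U-\varepsilon Z$, we obtain
$$\Big|\frac{N\mathcal M_n}\varepsilon-\sum_jZ^j_{t_0}\Big|\le C\varepsilon\sum_j\|W^j\|^2 .$$

Put $\Gamma_n^\varepsilon=N^{-1}\log\mathbb E\exp(\lambda N\mathcal M_n/\varepsilon)$ and $p=(1-\sqrt\varepsilon)^{-1}$. For small $\varepsilon$, Hölder's inequality with exponents $p$ and $\varepsilon^{-1/2}$, together with Lemma 7, gives
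$$p\,\Gamma_n(\lambda/p)-p\sqrt\varepsilon\log2\ \le\ \Gamma^\varepsilon_n\ \le\ p^{-1}\Gamma_n(p\lambda)+\sqrt\varepsilon\log2 .$$
Since $\mathcal V_n$ is bounded, the functions $\Gamma_n$ are locally bounded and equicontinuous. Thus $\sup_n|\Gamma^\varepsilon_n-\Gamma_n(\lambda)|\to0$ as $\varepsilon\to0$.

For small $\varepsilon$, the sequence $\Gamma_n^\varepsilon$ therefore does not converge. But $|\mathcal M_n|\le1$, so an LDP would force convergence by Varadhan's lemma. $\square$

**Lemma 10.** *Let $\theta(1)/\pi$ be irrational and let $\zeta>0$. There are $k_0$ and $C$ such that $\sum_{|k|>k_0}w_k(\theta)\le\zeta$ and the following holds. If $J$ is the wave of frequency $\theta$ and phase $\varphi$ on a segment $I\subset V_n$ parallel to $\mathbf e$, then*
$$\sum_{j\in I}\Big\|y^j-\sum_{|k|\le k_0}c_k(\theta)e^{ik(\theta\cdot j+\varphi)}\Big\|_{\mathcal H}^2\le\zeta|I|+C .$$

**Proof:** If $j$ has $l$ predecessors in $I$, then (6) gives $\|y^j-Y_\theta(\theta\cdot j+\varphi)\|_{\mathcal H}\le C^{l+1}/l!$. These errors are square summable.

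The function $Y_\theta$ is a uniform limit of step functions. So the squared norm of its Fourier remainder is Riemann integrable, with mean $\sum_{|k|>k_0}w_k(\theta)$. Choose $k_0$ to make this mean less than $\zeta/4$, and apply Weyl's theorem uniformly in the starting point. $\square$

**Lemma 11.** *Fix a finite set of generic frequencies. Suppose that $V_n$ is split into at most five slabs $\Delta$, on each of which $J$ is a wave with a frequency $\theta_\Delta$ from this set. Put $\bar y=\sum_\Delta c_0(\theta_\Delta)\mathbf 1_\Delta$. Then, uniformly in the slabs and phases,*
$$\mathcal V_n=\langle\bar y,F\bar y\rangle+\sum_\Delta\frac{|\Delta|}N\,q(\theta_\Delta)+o(1).$$

**Proof:** Let $x_{\Delta,k}^j=\mathbf 1_\Delta(j)\,e^{ik(\theta_\Delta\cdot j+\varphi_\Delta)}$. The slabs consist of at most $5N/m$ segments parallel to $\mathbf e$. By Lemma 10, $y$ is within $\sqrt\zeta+o(1)$, in the norm $|\cdot|_n$, of a finite sum $\sum_{\Delta,k}c_k(\theta_\Delta)x_{\Delta,k}$. Distinct vectors $x_{\Delta,k}$ have inner product $O(1/m)$, either by disjointness or by summing a geometric series along $\mathbf e$.

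Let $k\ne0$ and $\vartheta=k\theta_\Delta$. Plancherel's theorem and the usual bound on the Dirichlet kernel give
$$|Fx_{\Delta,k}-f(\vartheta)x_{\Delta,k}|_n^2\le\int_{\mathbb R^d}|f(\vartheta+v/m)-f(\vartheta)|^2\prod_{i=1}^d\min\Big(1,\frac{\pi^2}{v(i)^2}\Big)dv .$$
This tends to zero, because $f$ is bounded and $\vartheta$ is a Lebesgue point.

Now expand the quadratic form. Since $F$ is self-adjoint, every off-diagonal term that involves a nonzero $k$ tends to zero. The diagonal term for $k\neq0$ is $w_k(\theta_\Delta)f(k\theta_\Delta)|\Delta|/N+o(1)$. The remaining terms sum to $\langle\bar y,F\bar y\rangle$. Finally let $\zeta\to0$. $\square$

**Lemma 12.** *Let $d=1$ and $f=\mathbf 1_{[-a,a]}$. Suppose that $\theta/\pi$ is irrational and that no multiple of $\theta$ is $\pm a$ modulo $2\pi$. For every $\zeta>0$ there is $C_{\theta,\zeta}$ with the following property. If $E\subset V_n$ is a union of $R$ disjoint intervals, on each of which $J$ is a wave of frequency $\theta$ and arbitrary phase, then*
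$$\Big|\langle y,F(\mathbf 1_Ey)\rangle-\frac{|E|}N\,\bar q(\theta)\Big|\le\zeta+C_{\theta,\zeta}\sqrt{R/N}.$$

**Proof:** Apply Lemma 10 with a small $\zeta'$. Let $x_k$ equal $e^{ik(\theta j+\varphi_I)}$ on each of the intervals $I$, and vanish outside $E$. Put
$$v=\sum_{|k|\le k_0}c_k(\theta)x_k,\qquad v'=\sum_{|k|\le k_0}f(k\theta)c_k(\theta)x_k .$$
Below, $C'$ may depend on $\theta$ and $\zeta'$, while $C$ does not. Lemma 10 gives $|\mathbf 1_Ey-v|_n\le\sqrt{\zeta'}+C'\sqrt{R/N}$.

Since $f$ is constant near $k\theta$, we have $|f(\vartheta)-f(k\theta)|\le C'|e^{i\vartheta}-e^{ik\theta}|$ for all $\vartheta$. Also $x_k^{j+1}=e^{ik\theta}x_k^j$ for all but $2R$ values of $j$. Plancherel's theorem now gives $|Fv-v'|_n\le C'\sqrt{R/N}$.

For $k\neq k'$ we have $|\langle x_k,x_{k'}\rangle|\le C'R/N$. Hence $|v'|_n\le C+C'\sqrt{R/N}$, and $\langle v,v'\rangle$ is within $\zeta'+C'R/N$ of $\bar q(\theta)|E|/N$.

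Because $v'$ is supported in $E$, we can pass from $\langle y,F(\mathbf 1_Ey)\rangle$ to $\langle y,v'\rangle=\langle\mathbf 1_Ey,v'\rangle$, and then to $\langle v,v'\rangle$. As $|y|_n\le C$ and $R\le N$, the total error is at most $C\sqrt{\zeta'}+C'\sqrt{R/N}$. Choose $\zeta'$ with $C\sqrt{\zeta'}\le\zeta$. $\square$

It remains to check that the noise in the example has the LDP on its own.

**Lemma 13.** *Let $d=1$ and let $a/\pi\in(0,1)$ be irrational. The Gaussian noise $W$ with $f=\mathbf 1_{[-a,a]}$ has the LDP.*

**Proof:** We place $f$ between two continuous densities, and couple the corresponding noises by deleting a sparse set of sites.

For small $\kappa>0$, let $g_\pm(\theta)=\kappa^{-1}\int_0^\kappa\mathbf 1\{|\theta|\le a\pm x\}\,dx$. These functions are continuous and $g_-^2\le f\le g_+^2$. Their convolution kernels are
$$k_+(l)=\frac1\kappa\int_0^\kappa\frac{\sin((a+x)l)}{\pi l}\,dx,\qquad k_-(l)=\frac1\kappa\int_0^\kappa\frac{\sin((a-\kappa+x)l)}{\pi l}\,dx .$$
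They satisfy $|k_+(l)-k_-(l)|\le\kappa$ and $|k_\pm(l)|\le\min(|l|^{-1},\kappa^{-1}l^{-2})$.

By irrationality, there are integers $\ell\ge1$ with $\ell a\equiv-\delta\pmod{2\pi}$ for arbitrarily small $\delta>0$. Take $L$ large in terms of $\ell$ and $\delta$. Set $\kappa=\delta/L$ and $\tau(j)=j+\ell\lfloor j/L\rfloor$.

Let $B$ be a field of independent Brownian motions. Since $\tau$ is injective, so is $B\circ\tau$. Thus $W_+=F_{g_+}B$ and $W_-=F_{g_-}(B\circ\tau)$ are Gaussian noises with densities $g_\pm^2$. For $j$ at distance at least $\delta L$ from $L\mathbb Z$, write
$$W_+^{\tau(j)}-W_-^j=\sum_iA_{j,i}B^i .$$

*Claim:* for large $L$, the matrix $A$ has operator norm $O(\delta\log(1/\delta))$.

First consider the columns in the range of $\tau$. We have $A_{j,\tau(i)}=k_+(l')-k_-(l)$, where
$$l=j-i,\qquad v=\lfloor j/L\rfloor-\lfloor i/L\rfloor,\qquad l'=l+\ell v .$$
Here $|v-l/L|<1$ and $|l'|\ge|l|$. There are three cases.

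- If $v=0$, then $|l|<L$ and the entry has modulus at most $\kappa$.
- If $|l|>L/\delta^2$, the entry has modulus at most $2/(\kappa l^2)$.
- Otherwise $\delta L\le|l|\le L/\delta^2$. Modulo $2\pi$,
$$(a+x)l'-(a-\kappa+x)l\equiv\delta(l/L-v)+x\ell v .$$
For large $L$ the right side has modulus at most $2\delta$, and $|1/l-1/l'|\le\delta/|l|$. So the entry has modulus at most $\delta/|l|$.

Thus this part of $A$ has absolute row and column sums $O(\delta\log(1/\delta))$.

In the remaining columns, $A_{j,i}=k_+(\tau(j)-i)$ with $|\tau(j)-i|\ge\delta L$. These columns come in groups of $\ell$, spaced $L+\ell$ apart. So this part has column sums $O(\log(1/\delta))$ and row sums $O(\ell/(\delta L))$. Schur's test, applied to each part, proves the claim.

The rows excluded from $A$ have density at most $3\delta$. Moreover, matching $j$ with $\tau(j)$ shows that $d_{\mathcal P}(\hat\mu^n(x\circ\tau),\hat\mu^n(x))\to0$ uniformly in $x$, as $n$ and then $L$ tend to infinity. Given $\eta>0$, the claim and Lemma 7 therefore let us choose $\delta$ and then $L$ so that, for large $n$,
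$$\mathbb P\big(d_{\mathcal P}(\hat\mu^n(W_+),\hat\mu^n(W_-))>\eta\big)\le e^{-N/\eta}.\tag{12}$$

In law, $W_+$ is obtained from $W$, and $W$ from $W_-$, by adding an independent Gaussian noise $Z$ with $\mathbb E\|Z^0\|\le C\sqrt\kappa$. For large $L$, each addition moves the empirical process by less than $\eta$ with conditional probability at least $1/2$.

Fix $\mu$. Let $\overline s(r)$ and $\underline s(r)$ be the upper and lower limits of $N^{-1}\log\mathbb P(\hat\mu^n(W)\in\mathcal B(\mu,r))$, and define $\overline s_\pm,\underline s_\pm$ in the same way for $W_\pm$. Then
$$\begin{aligned}\overline s(r)\le\overline s_+(r+\eta)&\le\max\{\overline s_-(r+2\eta),-1/\eta\}\\&\le\max\{\underline s_-(r+3\eta),-1/\eta\}\le\max\{\underline s(r+4\eta),-1/\eta\}.\end{aligned}$$
The first and last inequalities use the added noises, and the second uses (12). The third uses the LDP for $W_-$, which holds by Lemmas 5 and 6.

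Letting $\eta\to0$ gives $\overline s(r)\le\underline s(2r)$ for every $r>0$. The lemma follows from (T3) and the exponential tightness in Lemma 7. $\square$
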